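# Wavelet hard thresholding under polynomial α-mixing: the sharp mixing exponent and the price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chesneau (2013) obtained the rate $(\ln n/n)^{2s/(2s+2\rho+1)}$ for the mean integrated squared error (MISE) over Besov balls in a general model with degree of ill-posedness $\rho$, assuming exponential α-mixing. We study the same model when $\alpha_m=O(m^{-a})$ and determine the minimax exponent for every $a>0$, in both the dense and the sparse zone. In the dense zone, Chesneau's exponent is attainable if and only if $a\ge\min(2,2s+2\rho)$. The upper bounds come from hard thresholding of iterated medians of means. We also show that adaptive estimators cannot avoid the logarithm under the general assumptions. A variance condition on linear combinations of coefficients removes it, which gives rates without logarithmic loss for density deconvolution and for a GARCH-type model.

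**AMS subject classifications:** 62G07, 62G20.

**Keywords and phrases:** α-mixing, Wavelets, Hard thresholding, Median of means, Lower bounds.

## 1. Introduction

Let $V_1,\dots,V_n$ be observations from a strictly stationary process, and let $f$ be an unknown function whose wavelet coefficients are expectations of known functions of $V_1$. This setting covers density estimation and many inverse problems. Chesneau (2013, Theorem 3.1) proved that hard thresholding attains the rate $(\ln n/n)^{2s/(2s+2\rho+1)}$ in it, under three moment conditions and exponential α-mixing. His result covers the Besov balls $B^s_{p,r}(M)$ with $p\ge2$, or with $p<2$ and $s>(2\rho+1)/p$.

The adaptive results known to us under polynomial mixing are sufficient conditions for particular models. For density estimation with $\alpha_m=O(m^{-a})$, near optimal rates were obtained by Comte and Merlevède (2002) for $a>6$ and by Ammous et al. (2023) for $a>5$. For deconvolution with i.i.d. ordinary smooth noise of order $\delta$, Comte et al. (2008) attain the optimal Sobolev rates under β-mixing with exponent larger than $2+2/(2\delta+1)$. Under summable α-mixing, their bound has an additional term of order $n^{-2\delta/(2\delta+1)}$. Medians of means for mixing data were studied by Lerasle and Oliveira (2011) and Lovas and Tukora (2026).

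We keep Chesneau's general model and moment conditions, and improve his theorem in three ways.

- We find the minimax exponent for all $a>0$ and all $s>(1/p-1/2)_+$. In particular, $a\ge2$ gives his rate on the larger range $s>(2\rho+1)(1/p-1/2)_+$, and no estimator attains it when $a<\min(2,2s+2\rho)$.
- We prove that the logarithm is a necessary price of adaptation in the general model, even for independent data.
- We remove the logarithm under a variance condition that holds in both of his applications. There $a>2$ suffices, and $a>1$ suffices if the noise is i.i.d.

Section 2 fixes the wavelet notation. Section 3 contains the estimator and the results, and Section 4 the applications. Section 5 is devoted to the proofs.

## 2. Wavelets and Besov balls

### 2.1. Wavelet basis

We use either the Daubechies basis adapted to $[0,1]$, or those elements of the Daubechies basis of $\mathbb L^2(\mathbb R)$ whose supports meet $[0,1]$. Let $\tau\ge1$ be a fixed coarse level. We write $\psi_{\tau-1,k}$ for the scaling function $\phi_{\tau,k}$. A function in the closed span of the system has the expansion
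$$f=\sum_{j\ge\tau-1}\sum_{k\in\Lambda_j}d_{j,k}\psi_{j,k},$$
where $\Lambda_j$ consists of $D_j$ consecutive integers and $2^j\le D_j\le C2^j$. We put $d_j=(d_{j,k})_{k\in\Lambda_j}$.

### 2.2. Besov balls

For $p,r\in[1,\infty]$, we write $f\in B^s_{p,r}(M)$ when the sequence $(2^{j(s+1/2-1/p)}\|d_j\|_p)_j$ has $\ell^r$ norm at most $M$. Set
$$\bar p=\min(p,2),\qquad h=1/\bar p-1/2,\qquad s'=s-h.$$
We always assume $s'>0$. On the ball, using Hölder's inequality when $p>2$,
$$\|d_j\|_2\le\|d_j\|_{\bar p}\le C2^{-js'}.\tag{2.1}$$

Throughout, $n$ is large enough, and the constants $c,C$ depend only on the fixed parameters.

## 3. Statistical framework, estimator and results

### 3.1. Statistical framework

Let $(V_t)_{t\in\mathbb Z}$ be strictly stationary. Let $\alpha_m$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(V_t,t\le0)$ and $E'\in\sigma(V_t,t\ge m)$. We are given functions $q_{j,k}=q(\psi_{j,k},\cdot)$ and constants $a,\gamma,A>0$ and $\rho\ge0$. The assumptions, for all $j,k$ and $m\ge1$, are:

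**(M)** $\alpha_m\le\gamma m^{-a}$.

**(H1)** $\mathbb E\,q_{j,k}(V_1)=d_{j,k}$.

**(H2)**
- (i) $\|q_{j,k}\|_\infty\le A2^{j(\rho+1/2)}$;
- (ii) $\mathbb E\,q_{j,k}(V_1)^2\le A^22^{2\rho j}$;
- (iii) $\operatorname{Cov}(q_{j,k}(V_1),q_{j,k}(V_{m+1}))\le A^22^{(2\rho-1)j}$.

Chesneau (2013) imposes (H1) and (H2) from a level $j_0(n)$ onward, with a factor $(\ln n)^{\nu-1}$ in (iii). Since the process and $q$ do not depend on $n$, fixing one value of $n$ gives the form above.

### 3.2. Estimator

Fix $\Gamma\ge1$ and $0<\varepsilon\le\min(1,a^2/(1+a))$. Put
$$N=\frac n{\ln n},\quad \ell=\lceil N^{1/(1+a)}\rceil,\quad j_1=\lfloor\Gamma\log_2n\rfloor,\quad B=\Gamma+4,\quad R=\lfloor2B/\varepsilon\rfloor+1.$$
Let $K$ be the smallest odd integer with $K\ge a\log_2n$, and let $b=\lfloor n/(2\cdot3^RK)\rfloor$. Thus $b\asymp N$.

For a function $g$, define $\hat\mu(g)$ in three steps.

1. Average $g(V_t)$ over each block $\{2(i-1)b+1,\dots,(2i-1)b\}$, for $1\le i\le3^RK$.
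2. Divide these averages into $3^R$ consecutive groups of size $K$, and take the median of each group.
3. Replace consecutive triples by their medians, $R$ times. The remaining number is $\hat\mu(g)$.

Step 3 is the remedian of Rousseeuw and Bassett (1990). With $\hat d_{j,k}=\hat\mu(q_{j,k})$, the estimator is
$$\hat f=\Pi\Big(\sum_{j=\tau-1}^{j_1}\sum_{k\in\Lambda_j}\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|>2\lambda_j\}}\psi_{j,k}\Big),$$
where $\Pi$ is the projection onto the centred $\mathbb L^2$ ball of radius $\ln n$, and
$$\lambda_j=\kappa2^{\rho j}\sqrt{\frac{w_j}N},\qquad w_j=1+\sum_{m=1}^{\ell}\min(2^{-j},2^jm^{-a}).$$
The constant $\kappa$ is large enough in terms of $a,\gamma,A,\Gamma,\varepsilon$. The estimator does not use $s,p,r$ or $M$.

### 3.3. Results

We first define the rate exponent. Put $x_2=1/(1+a)$ and $x_1=ax_2/2$. For $a\ge2$, let $\omega\equiv0$. For $a<2$, let $\omega$ be affine on $[0,x_1]$ and on $[x_1,x_2]$, with
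$$\omega(0)=(1-a)_+x_2,\qquad\omega(x_1)=x_2-x_1,\qquad\omega(x)=0\ \text{ for }x\ge x_2.$$
The quantity $N^{\omega(x)}$ measures the variance inflation at the level $2^j=N^x$. Let $z(x)=1-2\rho x-\omega(x)$, and define
$$F(x)=\max\big\{z(x)-x,\ (1-\bar p/2)z(x)+\bar ps'x,\ 2s'x\big\},\qquad\theta=\min_{x\ge0}F(x).$$
Finally, put
$$\theta_0=\frac{2s}{2s+2\rho+1},\qquad a_*=\min(2,2s+2\rho).$$

**Theorem 3.1.** *Assume (M), (H1) and (H2). Let $f\in B^s_{p,r}(M)$, with $2\Gamma s'\ge\theta$.*

*(a) Let $\iota=\mathbf 1_{\{a=1\}}+\mathbf 1_{\{F\text{ has several minimizers}\}}$. Then*
$$\mathbb E\|\hat f-f\|_2^2\le C(\ln n)^\iota\Big(\frac{\ln n}n\Big)^\theta+Cn^{-a+\varepsilon}.$$

*(b) If $s>(2\rho+1)h$ and $a\ge a_*$, then $\theta=\theta_0$ and*
$$\mathbb E\|\hat f-f\|_2^2\le C\Big(\frac{\ln n}n\Big)^{2s/(2s+2\rho+1)}.\tag{3.1}$$
*In the single case $\rho=0$, $a=2s<2$, the bound (3.1) is multiplied by $\ln n$.*

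*(c) If $s>(2\rho+1)h$ and $a>2s+2\rho$, then (3.1) holds without (H2)-(i), on taking $w_j=1+\ell2^{-j}$.*

Evaluating $F$ at $1/(2s+2\rho+1)$ and at $1/(2s'+2\rho)$ shows that $\theta\le\min(\theta_0,s'/(s'+\rho))$. The condition $2\Gamma s'\ge\theta$ is therefore automatic if $p\ge2$, if $s\ge1/p$, or if $2\Gamma\rho\ge1$. In particular it holds throughout Chesneau's range. Part (c) shows that, under exponential mixing, his boundedness assumption is not needed to attain the rate.

The exponent is explicit in the main cases. For $a\ge2$ and $h<s\le(2\rho+1)h$, it is $\theta=s'/(s'+\rho)$. For $p\ge2$ and $a<2$, solving $z(x)-x=2sx$ gives
$$\theta=\min\Big\{\theta_0,\ \max\Big(\theta_1,\frac a{1+a}\cdot\frac s{s+\rho}\Big)\Big\},\qquad
\theta_1=\begin{cases}\dfrac{s}{s+\rho+1/a},&1\le a<2,\\[2mm]\dfrac{2a}{1+a}\cdot\dfrac s{s+\rho+1},&a<1.\end{cases}$$

For the lower bounds we use the *canonical model*. In it, $V_t$ takes values in $\prod_{j,k}[-A2^{j(\rho+1/2)},A2^{j(\rho+1/2)}]$ and the $q_{j,k}$ are the coordinate maps. Every model satisfying (H2)-(i) is mapped into it by $v\mapsto(q_{j,k}(v))_{j,k}$. Let $\mathcal R_n(\tilde f,\mathcal F)$ be the supremum of the MISE of $\tilde f$ over all stationary laws in this model that satisfy (M), (H1) and (H2) with some $f\in\mathcal F$.

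**Theorem 3.2.** *(a) Every estimator $\tilde f$ satisfies*
$$\mathcal R_n(\tilde f,B^s_{p,r}(M))\ge cn^{-\min(\theta,a)}.$$
*If $s>(2\rho+1)h$ and $a<a_*$, then $\theta<\theta_0$.*

*(b) If $\mathcal R_n(\tilde f_n,\{0\})=O(n^{-\theta'})$ for some $\theta'>\theta$, then*
$$\mathcal R_n(\tilde f_n,B^s_{p,r}(M))\ge c\Big(\frac{\ln n}n\Big)^\theta.$$
*For $a\ge2$, this remains true when both risks are restricted to i.i.d. laws.*

Since $\varepsilon$ can be arbitrarily small and $\Gamma$ arbitrarily large, the minimax exponent is $\min(\theta,a)$ in all cases. Every Besov ball contains $0$, so (b) applies to any estimator that achieves a better exponent on a smoother ball. In this sense $(\ln n/n)^\theta$ is the exact adaptive rate when $\iota=0$ and $\theta<a$, and so is the rate in (3.1). In the remaining cases, the bounds match up to at most $(\ln n)^2$ if $\theta<a$, and up to $n^\varepsilon$ if $\theta\ge a$.

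The laws used for (b) have perfectly correlated noise within a level. The next condition excludes this. For $u\in\mathbb R^{\Lambda_j}$, write $q_u=\sum_ku_kq_{j,k}$.

**(H3)** There are $A'>0$ and $\zeta\in(0,1]$ such that, for all $j$, $u$ and $l\ge1$,
$$\operatorname{Var}\Big(\sum_{t=1}^lq_u(V_t)\Big)\le A'\,l\,2^{2\rho j}\big(\|u\|_2^2+2^{-\zeta j}\|u\|_1^2\big).$$

**Theorem 3.3.** *Assume (M) with $a>1$, (H1) and (H3). There is an estimator $\check f$, not depending on $s,p,r,M$, such that*
$$\mathbb E\|\check f-f\|_2^2\le Cn^{-2s/(2s+2\rho+1)}$$
*whenever $f\in B^s_{p,r}(M)$, $s>(2\rho+1)h$ and $2\Gamma s'\ge\theta_0$.*

The estimator $\check f$ is constructed in Subsection 5.4.

## 4. Applications

Here $f$ is the density, supported in $[0,1]$, of an unobserved stationary sequence $(X_t)$. The noise $Z_t$ has a known law and is independent of $X_t$. The observed process $(V_t)$ is stationary, and $V_1$ has a bounded density. We consider two dependence assumptions.

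**(D1)** $(V_t)$ satisfies (M), and the densities of $(V_1,V_{m+1})$, $m\ge1$, are uniformly bounded.

**(D2)** $(Z_t)$ is i.i.d. and independent of $(X_t)$, and $(X_t)$ satisfies (M).

Assumption (D1) is that of Chesneau (2013), with polynomial in place of exponential decay. We use the second system of Subsection 2.1, with $\phi,\psi\in\mathcal C^{k_0}$ for an integer $k_0>\delta+1$, where $\delta$ is defined below.

### 4.1. Density deconvolution

Let $V_t=X_t+Z_t$ and $\chi(y)=\mathbb Ee^{-iyZ_1}$. Suppose that, for some $\delta>1$,
$$|\chi(y)|\ge c(1+|y|)^{-\delta},\qquad|\chi^{(l)}(y)|\le C(1+|y|)^{-\delta-l}\quad(l=0,1,2).$$
With $\mathcal Fg(y)=\int g(x)e^{-ixy}dx$, take
$$q_{j,k}(x)=\frac1{2\pi}\int\frac{\overline{\mathcal F\psi_{j,k}(y)}}{\chi(y)}e^{-ixy}dy.$$

**Theorem 4.1.** *Under (D1), Theorem 3.1 applies with $\rho=\delta$. Under (D1) with $a>2$, or under (D2) with $a>1$, every $f\in B^s_{p,r}(M)$ with $s>(2\delta+1)h$ satisfies*
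$$\mathbb E\|\check f-f\|_2^2\le Cn^{-2s/(2s+2\delta+1)}.$$

This is the minimax rate for independent data; see Fan and Koo (2002).

### 4.2. GARCH-type model

Let $V_t=X_tZ_t$, where $Z_t$ is distributed as a product of $\delta\ge1$ independent uniform variables on $[0,1]$. Take $q_{j,k}=\mathcal T^\delta\psi_{j,k}$ on $[0,1]$ and $q_{j,k}=0$ elsewhere, where $\mathcal Tg(x)=(xg(x))'$.

**Theorem 4.2.** *The conclusions of Theorem 4.1 hold in this model.*

Compared with Theorems 4.1 and 4.2 of Chesneau (2013), these results have a faster rate, a weaker mixing condition and a larger Besov range.

## Conclusion

Under (H1) and (H2), dependence changes the minimax exponent in the dense zone exactly when $a<\min(2,2s+2\rho)$, and adaptation costs a logarithm. These lower bounds concern the general model, and specific models can be easier, as Section 4 shows. Our constants have not been optimized, and the thresholds require known bounds on the dependence.

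## 5. Proofs

### 5.1. Intermediary result

The following proposition uses variances only up to length $\ell$. Its failure probability is not multiplied by the number of functions.

**Proposition 5.1.** *Assume (M). Let $\mathcal G$ be a family of at most $n^B$ square integrable functions, and let $v(g)>0$ satisfy*
$$\operatorname{Var}\Big(\sum_{t=1}^lg(V_t)\Big)\le l\,v(g)\qquad(g\in\mathcal G,\ l\le\ell).$$
*There are $\kappa_0$ and $C$, depending only on $a,\gamma,\Gamma,\varepsilon$, such that*
$$\mathbb P\Big(\exists g\in\mathcal G:\ |\hat\mu(g)-\mathbb Eg(V_1)|>\kappa_0\sqrt{v(g)/N}\Big)\le\frac{Cn^{-a+\varepsilon}}{(\ln n)^2}.$$

**Proof.** Call an estimate of $\mathbb Eg(V_1)$ *bad* if its error exceeds $\kappa_0\sqrt{v(g)/N}$.

*Step 1: one block.* Cut a block into $t=\lceil b/\ell\rceil\le2b/\ell$ consecutive pieces of length $\ell$, the last one possibly shorter. Let $U_i$ be the centred sum of $g$ over piece $i$, so that $\mathbb EU_i^2\le\ell v(g)$. Let $U_i'$ be the conditional expectation of $U_i$ given the process up to the end of piece $i-2$, with $U_1'=U_2'=0$. By Lemma 5.1,
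$$\mathbb E|U_i'|=\operatorname{Cov}(U_i,\operatorname{sign}U_i')\le6\sqrt{\alpha_\ell\,\ell v(g)}.$$
The variables $U_i-U_i'$ with indices of the same parity are orthogonal, and their second moments are at most $\ell v(g)$. Hence
$$\frac1b\,\mathbb E\Big|\sum_iU_i\Big|\le\frac{\sqrt{t\ell v(g)}}b\big(2+6\sqrt{t\alpha_\ell}\big)\le C\sqrt{\frac{v(g)}N},$$
because $t\alpha_\ell\le2\gamma b\ell^{-1-a}\le C$. For $\kappa_0$ large, each block average is therefore bad with probability at most $1/16$.

*Step 2: one median.* This step is similar to Lovas and Tukora (2026, Theorem 2.4). Let $I_1,\dots,I_K$ indicate the bad averages in a group, and let $S_i=I_1+\dots+I_i$. The total variation distance between the law of $(S_{i-1},I_i)$ and the product of its marginals is
$$\sum_x|\mathbb P(S_{i-1}=x,I_i=1)-\mathbb P(S_{i-1}=x)\mathbb P(I_i=1)|.$$
Separating the positive and negative differences bounds this by $2\alpha_b$. By induction, the law of $S_K$ is within $2K\alpha_b$ of that of a sum of independent variables with the same marginals. A bad median requires $S_K>K/2$, so it has probability at most
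$$2^K16^{-K/2}+2K\alpha_b\le C(\ln n)^{1+a}n^{-a}.$$

*Step 3: all functions together.* The medians form a ternary tree of height $R$, whose leaves are the group medians. A bad node has a bad leaf below it, and $R$ is fixed. So, for each $g$, any given node is bad with probability at most $\Delta=C(\ln n)^{1+a}n^{-a}$.

Attach to each node the set $\mathcal B\subset\mathcal G$ of functions for which it is bad. Put $M_i=n^{B-i\varepsilon/2}$, and let $p_i$ be the maximum of $\mathbb P(|\mathcal B|>M_i)$ over nodes of height $i$. Then $p_0=0$.

Consider a node of height $i+1$, with set $\mathcal B$, whose children have sets $\mathcal B_1,\mathcal B_2,\mathcal B_3$. Let $Y_l\in\mathbb R^{\mathcal G}$ be the indicator vector of $\mathcal B_l$ if $|\mathcal B_l|\le M_i$, and $Y_l=0$ otherwise. A bad median of three needs two bad entries. Thus, outside an event of probability at most $3p_i$,
$$|\mathcal B|\le\sum_{l<l'}\langle Y_l,Y_{l'}\rangle.$$
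The children depend on time intervals at distance at least $b$ from each other. Moreover, $\|Y_l\|_2^2=\|Y_l\|_1\le M_i$ and $\|\mathbb EY_l\|_\infty\le\Delta$. Lemma 5.2 gives
$$\mathbb E\langle Y_l,Y_{l'}\rangle\le(\Delta+8\alpha_b)M_i.$$
By Markov's inequality,
$$p_{i+1}\le3p_i+3n^{\varepsilon/2}(\Delta+8\alpha_b).$$
It follows that $p_R\le C(\ln n)^{1+a}n^{-a+\varepsilon/2}$. Since $M_R<1$, this bounds the probability that the root is bad for some $g$. $\square$

### 5.2. Proof of Theorem 3.1

*An oracle inequality.* By (H2) and Lemma 5.1, the covariance in (H2)-(iii) is at most $C2^{2\rho j}\min(2^{-j},2^jm^{-a})$. Proposition 5.1 thus applies to $\{q_{j,k}:j\le j_1\}$ with $v(q_{j,k})=C2^{2\rho j}w_j$. With the choice of $w_j$ in (c), this needs only (ii) and (iii).

Outside the exceptional event, $|\hat d_{j,k}-d_{j,k}|\le\lambda_j$ for all $j\le j_1$ and all $k$. A coefficient with $|d_{j,k}|\le\lambda_j$ is then estimated by $0$, and every other coefficient is estimated with error at most $3\lambda_j$. Since $\|f\|_2\le\ln n$, the projection $\Pi$ does not increase the loss, and the loss never exceeds $4(\ln n)^2$. Therefore
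$$\mathbb E\|\hat f-f\|_2^2\le9\sum_{j\le j_1}\sum_k\min(d_{j,k}^2,\lambda_j^2)+\sum_{j>j_1}\|d_j\|_2^2+Cn^{-a+\varepsilon}.\tag{5.1}$$
By (2.1), the second term is at most $Cn^{-2\Gamma s'}\le Cn^{-\theta}$.

*Proof of (a).* For $a>1$, splitting the sum at $m=2^{2j/a}$ gives
$$\sum_{m\ge1}\min(2^{-j},2^jm^{-a})\le C2^{j(2/a-1)}.\tag{5.2}$$
We also have $w_j-1\le C2^j\ell^{1-a}$ for $a<1$, $w_j-1\le C2^j\ln n$ for $a=1$, and $w_j-1\le\ell2^{-j}$ for every $a$. With $x=j/\log_2N$, these bounds give $w_j\le CN^{\omega(x)}$, and so $\lambda_j^2\le CN^{-z(x)}$. By (2.1),
$$\sum_k\min(d_{j,k}^2,\lambda_j^2)\le C\min\big(2^j\lambda_j^2,\ \lambda_j^{2-\bar p}2^{-j\bar ps'},\ 2^{-2js'}\big)\le CN^{-F(x)}.$$
When $a=1$, each of the last three bounds has an additional factor $\ln n$.

There are $O(\ln n)$ levels and $F\ge\theta$. This proves (a) when $F$ has several minimizers. Suppose that it has a unique minimizer $x^*$. Since $F$ is continuous, has finitely many affine pieces and tends to infinity, $F(x)\ge\theta+c|x-x^*|$. The sum over levels is then bounded using
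$$\sum_jN^{-F(j/\log_2N)}\le N^{-\theta}\sum_j2^{-c|j-x^*\log_2N|}\le CN^{-\theta}.$$

*Proof of (b) and (c).* Let $F_0$ be the function $F$ computed with $\omega=0$, and let $x_0=1/(2s+2\rho+1)$. At $x_0$, the first two terms of $F_0$ equal $\theta_0$, and the third is at most $\theta_0$. The first term is strictly decreasing. The second has slope $\bar p(s-(2\rho+1)h)>0$. Hence $x_0$ is the unique minimizer of $F_0$. For $a\ge2$ we have $a-\varepsilon\ge1$, and (b) follows from (a).

Now let $a\ge2s+2\rho$, that is, $x_2\le x_0$. Both choices of $w_j$ satisfy $w_j\le CN^{\bar\omega(x)}$, where $\bar\omega(x)=(x_2-x)_+\ge\omega(x)$. This holds also for $a=1$. Let $\bar F\le F$ be computed with $\bar\omega$. For $x\ge x_2$ we have $\bar F=F=F_0$. For $x<x_2$,
$$\bar F(x)\ge1-2\rho x-x_2\ge1-(2\rho+1)x_0=\theta_0,$$
and the last inequality is strict unless $\rho=0$ and $a=2s$. Thus $\theta=\min\bar F=\theta_0$, and outside that case $\bar F$ has a unique minimizer. We sum over levels as in (a), with $\bar F$ in place of $F$. The last term of (5.1) is absorbed, since $a-\varepsilon\ge a/(1+a)\ge\theta_0$. $\square$

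### 5.3. Proof of Theorem 3.2

We use Markov chains with long holding times, in the spirit of Doukhan et al. (1994), and the two-point argument of Lepski (1990) and Brown and Low (1996).

*Step 1: a chain.* Let $T\ge1$, $u\in(0,1]$ and $\xi\in[0,1]$. Define a law on $\{-1,0,1\}$ by $\pi_\xi(\pm1)=u(1\pm\xi)/2$ and $\pi_\xi(0)=1-u$. Let $(W_t)$ be the stationary chain which, at each step, is redrawn from $\pi_\xi$ with probability $1/T$ and otherwise stays unchanged.

For a stationary Markov chain, $\alpha_m$ is at most the mean total variation distance between the $m$-step kernel and the stationary law. Here this gives
$$\alpha_m\le(1-1/T)^m\sum_w\pi_\xi(w)(1-\pi_\xi(w))\le2u(1-1/T)^m.$$
So (M) holds if $T=1$. It also holds if $u=c_0T^{-a}$ with $c_0=c_0(a,\gamma)\le1/2$ small, because $y^ae^{-y}$ is bounded on $[0,\infty)$.

Let $P_\xi$ be the law of the chain. If the redrawing times are revealed, the likelihood ratio of $n$ observations under $P_\xi$ with respect to $P_0$ has second moment $(1+u\xi^2)(1+u\xi^2/T)^{n-1}$. By the Cauchy–Schwarz inequality, every event $E\in\sigma(W_1,\dots,W_n)$ satisfies
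$$P_\xi(E)^2\le2\exp(nu\xi^2/T)\,P_0(E).\tag{5.3}$$

*Step 2: the parameters.* In this proof, take $N=n$ for (a) and $N=n/\ln n$ for (b). Let $x$ minimize $F$, and put $j=\tau+\lfloor x\log_2N\rfloor$ and $D=2^j\asymp N^x$.

If $\omega(x)=0$, take $T=u=H=1$, so that the chain is i.i.d. Otherwise take
$$T=\begin{cases}\min(D^{2/a},N^{1/(1+a)}),&a>1,\\N^{1/(1+a)},&a\le1,\end{cases}\qquad u=c_0T^{-a},\qquad H^2=\min(D,T^a/D).$$
In both cases let $\xi=\eta(T^{1+a}/N)^{1/2}\le1$, where $\eta\in(0,1]$ is a constant. Then $u\xi^2/T\le\eta^2/N$.

Under both $P_0$ and $P_\xi$, the process $HW_t$ is bounded by $\sqrt D$, has second moment at most $1$, and has covariances at nonzero lags bounded in absolute value by $1/D$. In the second case this follows from $H^2u\le1/D$. Its mean is $0$ under $P_0$ and $\mu=Hu\xi$ under $P_\xi$. We have
$$\mu^2\asymp N^{\omega(x)-1}.$$
This is immediate in the first case. In the second, it follows from $\mu^2=c_0^2\eta^2N^{-1}\min(DT^{1-a},T/D)$ and the definition of $\omega$.

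*Step 3: the two hypotheses.* Put $\lambda=AD^\rho\mu$, so that $\lambda^2\asymp N^{-z(x)}$. Let $f_1$ have $t_0$ coefficients equal to $d$ at level $j$, and all others zero, where
$$\begin{aligned}
&d=\min(\lambda,MD^{-s-1/2}),&&t_0=D,&&\text{if }p\ge2,\\
&d=\min(\lambda,MD^{-s'}),&&t_0=\min\big(D,\lfloor(MD^{-s'}/d)^p\rfloor\big),&&\text{if }p<2.
\end{aligned}$$
Then $f_1\in B^s_{p,r}(M)$ and
$$\|f_1\|_2^2\asymp\min\big(D\lambda^2,\ \lambda^{2-\bar p}D^{-\bar ps'},\ D^{-2s'}\big)\asymp N^{-\theta}.$$
Let $V_t$ be the coefficient array of $f_1$ multiplied by $HW_t/\mu$. Since $d/\mu\le AD^\rho$, conditions (M) and (H2) hold under both laws. Condition (H1) holds with $f=0$ under $P_0$ and with $f=f_1$ under $P_\xi$.

Let $E=\{\|\tilde f\|_2\ge\|f_1\|_2/2\}$. The two risks are at least $cN^{-\theta}P_0(E)$ and $cN^{-\theta}(1-P_\xi(E))$.

For (a), take $\eta=1$. By (5.3), either $P_0(E)\ge1/(8e)$ or $P_\xi(E)\le1/2$. This gives the lower bound $cn^{-\theta}$.

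For (b), the assumption gives $P_0(E)=O(n^{\theta-\theta'})$. Take $\eta^2<\theta'-\theta$. Then (5.3) yields $P_\xi(E)^2\le2n^{\eta^2}P_0(E)\to0$, which proves (b). For $a\ge2$, both laws are i.i.d.

*Step 4: the bound $n^{-a}$.* Take $T=n$, $u=c_0n^{-a}$ and $\xi=1$. Let one coordinate of $V_t$ at level $\tau$ equal $c_1(1-W_t)$, and let all others vanish. For $c_1$ small, the assumptions hold with a target $f_2\in B^s_{p,r}(M)$ of norm at least $c_1/2$.

With probability at least $u(1-1/n)^{n-1}\ge u/e$, the whole sample is zero. The law $V_t\equiv0$, whose target is $0$, produces this sample with probability one. On it, $\tilde f$ is at distance at least $c_1/4$ from $0$ or from $f_2$. One of the two risks is therefore at least $cn^{-a}$.

*Step 5: the case $a<a_*$.* Here $a<2$ and $0<x_0<x_2$, so $\omega(x_0)>0$. If $p<2$, all three terms of $F(x_0)$ are smaller than $\theta_0$. If $p\ge2$, then $F(x)=\max(z(x)-x,2sx)$, which is smaller than $\theta_0$ slightly to the left of $x_0$. In both cases $\theta<\theta_0$. $\square$

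**Remark 5.1.** Chesneau also imposes (H1) and (H2) on the scaling functions at finer levels. The laws above satisfy this, up to a constant factor in $A$, when $q$ is extended linearly. Indeed, in Step 3, $q(\phi_{j',k},V_t)$ vanishes for $j'\le j$, and equals $HW_t$ times a constant of size $O(2^{\rho j+(j-j')/2})$ for $j'>j$. The same computation applies in Step 4.

### 5.4. Proof of Theorem 3.3

The construction combines estimation of a mean vector along many directions (see Lugosi and Mendelson (2019)) with a penalty of the type of Birgé and Massart (2001). Johnstone and Paul (2014) use such penalties for Gaussian inverse problems. Take $\varepsilon\le a-1$ in the definition of $\hat\mu$, and put $L=\lceil\log_2n\rceil$.

*Step 1: the directions.* For a nonempty set $S=\{k_1<\dots<k_t\}\subset\Lambda_j$, define
$$c(S)=\sum_{i=2}^t\big(2+2\log_2(k_i-k_{i-1})\big).$$
By concavity, $c(S)\le2t\log_2(4D_j/t)$. Let $\mathcal S_j=\{S:c(S)\le L\}$. Since $\sum_{m\ge1}(4m^2)^{-1}<1/2$, we have $\sum_S2^{-c(S)}\le2D_j$, and so $|\mathcal S_j|\le2^{L+1}D_j$. Each member of $\mathcal S_j$ has at most $L$ elements.

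Every nonempty $S$ is a disjoint union of at most $1+c(S)/L$ members of $\mathcal S_j$. To see this, scan $S$ from left to right, and start a new piece whenever the cost would exceed $L$. Each completed piece, together with the gap that follows it, uses more than $L$ of the total cost.

For each $S\in\mathcal S_j$, choose a $1/2$-net of the unit sphere of $\mathbb R^S$ with at most $5^L$ points. Let $\mathcal U_j$ be the union of these nets. Then $\sum_{j\le j_1}|\mathcal U_j|\le Cn^\Gamma10^L\le n^B$, and $\|u\|_1^2\le L$ for $u\in\mathcal U_j$.

*Step 2: the estimator.* Let $y_j\in\mathbb R^{\Lambda_j}$ be the minimizer of least norm of $y\mapsto\max_{u\in\mathcal U_j}|\langle u,y\rangle-\hat\mu(q_u)|$. Put $\sigma_j^2=\kappa^22^{2\rho j}(1+L2^{-\zeta j})/N$, and define
$$\operatorname{pen}_j(0)=0,\qquad\operatorname{pen}_j(t)=16\sigma_j^2\Big(1+\frac{2t}L\log_2\frac{4D_j}t\Big)\quad(1\le t\le D_j).$$
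This penalty is nondecreasing. Let $\hat S_j$ maximize $\|(y_j)_S\|_2^2-4\operatorname{pen}_j(|S|)$ over $S\subset\Lambda_j$, where the subscript $S$ denotes restriction to $S$. Set
$$\check f=\Pi\Big(\sum_{j\le j_1}\sum_{k\in\hat S_j}y_{j,k}\psi_{j,k}\Big).$$

*Step 3: an oracle inequality.* By (H3) and Proposition 5.1, for $\kappa$ large, $|\hat\mu(q_u)-\langle u,d_j\rangle|\le\sigma_j$ for all $j\le j_1$ and $u\in\mathcal U_j$, outside an event that contributes at most $C/n$ to the MISE. We work outside this event and omit the index $j$.

We have $|\langle u,y-d\rangle|\le2\sigma$ for $u\in\mathcal U$, and hence $\|(y-d)_S\|_2\le4\sigma$ for $S\in\mathcal S$. The decomposition in Step 1 then gives
$$\|(y-d)_S\|_2^2\le\operatorname{pen}(|S|)\quad\text{for every }S.\tag{5.4}$$
For any $S$, the definition of $\hat S$ and (5.4) imply
$$\begin{aligned}\|y_{S\setminus\hat S}\|_2^2+4\operatorname{pen}(|\hat S|)&\le\|y_{\hat S\setminus S}\|_2^2+4\operatorname{pen}(|S|)\\&\le2\|d_{S^c}\|_2^2+2\operatorname{pen}(|\hat S|)+4\operatorname{pen}(|S|).\end{aligned}$$
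Using (5.4) again, the loss at this level satisfies
$$\begin{aligned}\|y_{\hat S}-d\|_2^2&\le\operatorname{pen}(|\hat S|)+\|d_{S^c}\|_2^2+2\|y_{S\setminus\hat S}\|_2^2+2\operatorname{pen}(|S|)\\&\le5\|d_{S^c}\|_2^2+10\operatorname{pen}(|S|).\end{aligned}$$

*Step 4: the rate.* Let $j_*=\lfloor\log_2n/(2s+2\rho+1)\rfloor$. For $j\le j_*$, take $S=\Lambda_j$. These levels contribute at most
$$\frac Cn\sum_{j\le j_*}2^{2\rho j}(1+L2^{-\zeta j})(L+2^j)\le\frac Cn2^{(2\rho+1)j_*}(1+L^32^{-\zeta j_*})\le Cn^{-\theta_0}.$$

Since $s'>2\rho h$, we can fix $\nu>2\rho$ with $\nu h<s'$. For $j=j_*+i\le j_1$ with $i\ge1$, let $S$ index the $t_i=\lfloor2^{j_*-\nu i}\rfloor$ coefficients of largest modulus. Every other coefficient has modulus at most $(t_i+1)^{-1/\bar p}\|d_j\|_{\bar p}$, so
$$\|(d_j)_{S^c}\|_2^2\le(t_i+1)^{-2h}\|d_j\|_{\bar p}^2\le C2^{-2sj_*}2^{-2(s'-\nu h)i}.$$
These terms sum to $O(n^{-\theta_0})$. At these levels $L2^{-\zeta j}\le C$, and $t_i=0$ for $i>j_*/\nu$. The penalties therefore sum to at most
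$$\frac Cn2^{2\rho j_*}\sum_{1\le i\le j_*/\nu}2^{2\rho i}\big(L+i\,2^{j_*-\nu i}\big)\le\frac Cn2^{2\rho j_*}\big(L^22^{2\rho j_*/\nu}+2^{j_*}\big)\le Cn^{-\theta_0}.$$
The levels above $j_1$ contribute at most $Cn^{-2\Gamma s'}\le Cn^{-\theta_0}$. $\square$

### 5.5. Proof of Theorem 4.1

Fourier inversion gives $\mathbb E\,q_{j,k}(x+Z_1)=\psi_{j,k}(x)$, and (H1) follows. A change of variable gives
$$q_{j,k}(x)=\frac{2^{j/2}}{2\pi}\int G_j(t)e^{-it(2^jx-k)}dt,\qquad G_j(t)=\frac{\overline{\mathcal F\psi(t)}}{\chi(2^jt)}.$$
For $l\le2$ we have $|(1/\chi)^{(l)}(y)|\le C(1+|y|)^{\delta-l}$ and $|(\mathcal F\psi)^{(l)}(t)|\le C(1+|t|)^{-k_0}$. Since $\delta>1$ and $k_0>\delta+1$,
$$\|G_j\|_1+\|G_j''\|_1\le C\sum_{l=0}^22^{lj}\int\frac{(1+2^j|t|)^{\delta-l}}{(1+|t|)^{k_0}}dt\le C2^{\delta j}.$$
Two integrations by parts yield
$$|q_{j,k}(x)|\le C2^{j(\delta+1/2)}(1+|2^jx-k|)^{-2}.\tag{5.5}$$
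The same argument applies to the scaling functions, at scale $2^\tau$.

It follows that $\sum_k|q_{j,k}|\le C2^{j(\delta+1/2)}$ and $\|q_{j,k}\|_1\le C2^{j(\delta-1/2)}$. The density of $V_1$ is bounded, so the Cauchy–Schwarz inequality gives
$$\mathbb E\,q_u(V_1)^2\le C\int\Big(\sum_k|q_{j,k}|\Big)\Big(\sum_ku_k^2|q_{j,k}|\Big)\le C2^{2\delta j}\|u\|_2^2.$$

Under (D1), the bound on the joint densities and Lemma 5.1 give
$$|\operatorname{Cov}(q_u(V_1),q_u(V_{m+1}))|\le C2^{2\delta j}\|u\|_1^2\min(2^{-j},2^jm^{-a}).$$
Thus (H2) holds. If $a>2$, then (5.2) gives (H3) with $\zeta=1-2/a$.

Under (D2), the mixing coefficients of $(V_t)$ are at most those of $(X_t)$. Conditioning on $(X_t)$ shows that the covariance above equals that of $\sum_ku_k\psi_{j,k}(X_1)$ and $\sum_ku_k\psi_{j,k}(X_{m+1})$. By Lemma 5.1, it is at most $C2^jm^{-a}\|u\|_1^2$. As $a>1$ and $\delta\ge1$, (H3) holds with $\zeta=1$.

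Finally, $2\Gamma\delta\ge1$, so the conditions on $\Gamma$ in Theorems 3.1 and 3.3 are satisfied. $\square$

### 5.6. Proof of Theorem 4.2

If $U$ is uniform on $[0,1]$, then $\mathbb E\,\mathcal Tg(xU)=g(x)$. By iteration, $\mathbb E\,q_{j,k}(xZ_1)=\psi_{j,k}(x)$ for $x\in[0,1]$. The function $\mathcal T^\delta\psi_{j,k}$ is a fixed linear combination of the functions $x^l\psi_{j,k}^{(l)}(x)$ with $l\le\delta$, so (5.5) holds. The rest of the preceding proof applies unchanged. $\square$

### Key lemmas

Let $U,W$ be random elements whose σ-algebras have mixing coefficient at most $\alpha$.

**Lemma 5.1.** *For real $U$ and $W$,*
$$|\operatorname{Cov}(U,W)|\le4\alpha\|U\|_\infty\|W\|_\infty,\qquad|\operatorname{Cov}(U,W)|\le6\sqrt{\alpha\,\mathbb EU^2}\,\|W\|_\infty.$$

**Proof.** The first inequality is classical (Ibragimov (1962)). Truncating $U$ at height $T$ then gives the bound $(4\alpha T+2\mathbb EU^2/T)\|W\|_\infty$. Optimizing over $T$ proves the second. $\square$

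The next lemma is a form of the Hilbert space covariance inequality of Dehling and Philipp (1982).

**Lemma 5.2.** *If $U,W$ take finitely many values in a Euclidean space, all of squared norm at most $M_0$, then*
$$|\mathbb E\langle U,W\rangle-\langle\mathbb EU,\mathbb EW\rangle|\le8\alpha M_0.$$

**Proof.** Put $c_{xy}=\mathbb P(U=x,W=y)-\mathbb P(U=x)\mathbb P(W=y)$. By Lemma 5.1, $|\sum c_{xy}s_xt_y|\le4\alpha$ for all signs $s_x,t_y$. Grothendieck's inequality states that replacing the products of signs by inner products of vectors of norm at most one multiplies such a bound by at most a universal constant. This constant is less than $2$ (Krivine (1979)). $\square$
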